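# Regret-free agenda-manipulation beyond ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee settles finitely many interdependent yes/no issues by binding majority votes. Voting is non-strategic, and the order of votes is chosen by a chair who does not know the voters' opinions. Curello and Sinander (2023) proved that if the committee ranks alternatives and the chair has a strict ranking of her own, then she has a *regret-free* strategy: foreknowledge of the votes would never have given her an unambiguously better outcome. We determine exactly which feasibility constraints this theorem extends to. A regret-free strategy exists for every feasible ideal of the chair iff the problem is *gradual*, meaning that any decision can be moved feasibly toward any other by reversing one answer and whatever that reversal entails. In every problem, the regret-free strategies for a feasible ideal are exactly those that follow a simple *concession rule*. For the ranking problem, we also find all partial orders of the chair that admit a regret-free strategy. With five or more alternatives, these are the empty order and the orders in which each alternative is incomparable with at most one other.

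## 1 Introduction

The questions put to a committee are seldom independent. Funding two projects may leave no money for a third, and filling the last seat on a board rejects every remaining candidate. When such questions are taken one at a time, early votes pre-empt later ones. This gives power to the chair, who decides what is voted on first.

Using that power would seem to require knowing how the votes will go. Curello and Sinander (2023), henceforth CS, found a setting in which it does not. Their committee ranks alternatives by non-strategic pairwise votes, and their chair has a strict ranking of her own. By ordering the votes according to insertion sort, she always obtains a ranking that an informed chair could not have unambiguously improved. They call such a strategy *regret-free*.

How far does this theorem reach? We keep non-strategic voting, and answer the question along two dimensions.

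First, we allow an arbitrary feasibility constraint on finitely many binary issues. Call the problem *gradual* if, given any two feasible decisions, we can step from the first toward the second by reversing a single answer, along with whatever that reversal entails, and remain feasible. Our main result is that a regret-free strategy exists for every feasible ideal of the chair if and only if the problem is gradual. Ranking is gradual, which recovers the theorem of CS. So are budgeting and ranking under seniority rules. Filling exactly two seats from four candidates is not, and a gender quota can destroy the gradualness of ranking.

The strategies that work are simple. The chair keeps a feasible draft decision, initially her ideal. She offers a vote only if she could absorb a defeat by changing the draft on that issue and on the issues that the defeat entails. We show that in every problem, gradual or not, this *concession rule* is necessary and sufficient for regret-freeness. In ranking, it says to vote only on alternatives that are adjacent in the draft.

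Secondly, we return to ranking and allow the chair to be indifferent or undecided, so that her preference is a partial order. A regret-free strategy exists whenever each alternative is incomparable with at most one other. The only other partial orders that admit one are the empty order and four orders on at most four alternatives.

### 1.1 Related literature

The study of agenda control goes back to Farquharson (1969), Miller (1977) and Banks (1985). Incomplete information was introduced by Ordeshook and Palfrey (1988); see also Kleiner and Moldovanu (2017). These authors consider the choice of a single alternative.

The closest work is CS, from whom we take the notions of reachability, alignment, regret-freeness and efficiency. For rankings and a linear preference, they prove existence (their Theorem 1). They also characterise regret-freeness by efficiency (Theorem 2) and by the avoidance of two kinds of error (Theorem 3). Our Theorems 1 and 2 contain the first two of these as special cases, and replace the third by a single test valid in every problem. We know of no earlier characterisation of the constraints, or of the partial orders, that permit regret-freeness.

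Our environment comes from judgement aggregation, where sequential voting on interconnected issues was studied by List (2004). Nehring, Pivato and Puppe (2014) identified its possible outcomes, and Observation 2 below is their result. Nehring, Pivato and Puppe (2016) ask when the order of votes can be designed so that a unanimous opinion is never overruled. That is also a guarantee across all profiles, but it protects the voters rather than the chair.

We use betweenness as in Nehring and Puppe (2007). Gradualness weakens the *well-gradedness* of Doignon and Falmagne (1997). The chair's draft turns out to be a *gate*, in the sense of Dress and Scharlau (1987), of the set of decisions still available.

### 1.2 Roadmap

Three applications are introduced in §2. The model is set out in §3 and discussed in §4. In §5, we prove that gradualness is necessary and sufficient for existence at every ideal (Theorem 1). We characterise regret-free strategies in §6 (Theorem 2), and treat incomplete preferences in §7 (Theorem 3).

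## 2 Three applications

**Party lists.** A party ranks its candidates by deciding, for each pair, who is placed higher. CS allow every list. In practice, the list may have to respect seniority rules, or a quota for women near the top.

**Budgeting.** A board decides, project by project, what to fund. Costs are non-negative, and their total must not exceed the budget.

**Appointments.** A committee decides, candidate by candidate, whom to appoint. Exactly $k$ of the $n$ candidates must be appointed, where $1\le k\le n-1$.

## 3 Environment

Let $E$ be a finite set of *issues*. A *position* $x\in\{0,1\}^E$ gives an answer to each issue. Write
$$D(x,y)=\{e\in E: x_e\ne y_e\}.$$
A position $z$ is *between* $x$ and $y$ iff $D(x,z)\subseteq D(x,y)$. Equivalently, $z$ agrees with $x$ and $y$ wherever they agree with each other, so the order of $x$ and $y$ is immaterial.

A *problem* consists of non-empty sets $F\subseteq V\subseteq\{0,1\}^E$. The members of $F$ are the feasible positions, which we call *decisions*. The members of $V$ are the *opinions* that a voter might hold. We assume that each issue receives both answers within $F$, since other issues can be deleted.

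In the *ranking problem*, there is a finite set $X$ of alternatives and one issue for each pair of alternatives. Both $F$ and $V$ consist of all rankings (strict linear orders) of $X$. We write rankings as lists, from top to bottom.

### 3.1 Interaction

A *history* $h$ lists the issues voted on so far and the answers adopted. Let $F_h$ be the set of decisions that agree with these answers. An issue is *open* at $h$ iff it receives both answers within $F_h$.

As long as some issue is open, the chair offers one, and the majority's answer is adopted. When none is open, $F_h$ has a single member, the *outcome*. A *strategy* selects an open issue at each history that has one.

### 3.2 The majority will

A committee has an odd number of voters, each of whom votes according to an opinion in $V$. Its *majority will* is the position $W$ that gives the majority's answer on each issue. This need not be feasible. The chair regards the majority will of every committee as possible. In particular, every decision is a majority will, namely that of a unanimous committee.

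In the ranking problem, every tournament is a majority will (McGarvey, 1953), so we have exactly the model of CS.

Rejecting one answer of a decision may commit a voter to rejecting others. The *revision* of a decision $x$ at an issue $e$ is the position $x^e$ defined by
$$D(x,x^e)=\bigcap_{v\in V:\ v_e\ne x_e}D(x,v).$$
It reverses $e$, together with whatever that reversal entails for every possible voter.

**Observation 1.** Let $x$ be a decision and $e$ an issue.

(i) If $W$ is a majority will with $W_e\ne x_e$, then $x^e$ is between $x$ and $W$.

(ii) $x^e$ is itself a majority will.

*Proof.* For (i), a majority of voters differ from $x$ on $e$, and each of them differs from $x$ on all of $D(x,x^e)$.

For (ii), suppose that $m$ opinions differ from $x$ on $e$. Take one voter with each of these opinions, and $m-1$ voters with opinion $x$. On each issue in $D(x,x^e)$, exactly $m$ of these $2m-1$ voters oppose $x$. On any other issue, at least $m$ support it. ∎

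In the ranking problem, let $e=\{a,b\}$, where $x$ ranks $a$ above $b$. Obtain $x'$ from $x$ by moving $a$ to just below $b$, and $x''$ by moving $b$ to just above $a$. Then $D(x,x')\cap D(x,x'')=\{e\}$. Thus $x^e$ reverses the pair $e$ only, and is the majority will of the three rankings $x,x',x''$. It is a ranking iff $a$ and $b$ are adjacent in $x$.

### 3.3 Reachable decisions

A decision is *$W$-reachable* iff some strategy produces it when the majority will is $W$.

**Observation 2** (Nehring, Pivato and Puppe, 2014). A decision $x$ is $W$-reachable iff no other decision is between $x$ and $W$.

*Proof.* If $x$ is an outcome under $W$, then $x$ and $W$ agree on every issue voted on. Any decision between them also agrees with all the votes, so equals $x$.

Conversely, let the chair offer open issues on which $x$ and $W$ agree until there are none left. At the resulting history $h$, we have $x\in F_h$, and every member of $F_h$ is between $x$ and $W$. If $x$ is the only such decision, then it is the outcome. ∎

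Any two distinct rankings disagree on some pair that is adjacent in the first. Hence a ranking is $W$-reachable iff each alternative beats the one immediately below it, as CS also show.

### 3.4 Regret-free strategies

The chair has an *ideal* $p\in F$. A decision $x$ is *more aligned* than $y$ iff $D(p,x)\subseteq D(p,y)$. A decision is *$W$-unimprovable* iff no other $W$-reachable decision is more aligned.

**Definition 1.** A strategy is *regret-free* iff it produces a $W$-unimprovable decision whatever the majority will $W$.

**Example 1.** The budget suffices for at most two of the projects $a,b,c$. Three voters want $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$, so every project has a majority. The reachable decisions are the three pairs. If the chair's ideal is $\{a\}$, then $\{a,b\}$ and $\{a,c\}$ are unimprovable, while $\{b,c\}$ is not.

## 4 Discussion

### 4.1 The set of opinions

Taking $V=F$ requires each voter to respect the constraint, as is usual in judgement aggregation. Then some positions may fail to be majority wills (Nehring and Pivato, 2011). Taking $V=\{0,1\}^E$ lets voters judge each issue in isolation. Our results cover both cases and everything in between.

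### 4.2 Fixed voting

Like CS, we assume that votes do not depend on the chair's strategy. This cannot simply be dropped. We show in appendix B that under sophisticated voting, the ranking problem with three or more alternatives has no regret-free strategy.

## 5 Existence of regret-free strategies

We first carry efficiency over from CS (§5.1), then introduce the concession rule (§5.2) and prove the main theorem (§5.3).

### 5.1 Efficiency

A decision is *$W$-efficient* iff it is between $p$ and $W$, so that the chair prevails wherever the majority is on her side. A strategy is *efficient* iff it produces a $W$-efficient decision under each majority will $W$.

**Lemma 1.** Efficient strategies are regret-free.

*Proof.* Let $x$ be $W$-efficient, and let $y\ne x$ be a more aligned decision. Then $D(p,y)\subseteq D(p,x)\subseteq D(p,W)$, so
$$D(y,x)=D(p,x)\setminus D(p,y)\subseteq D(p,W)\setminus D(p,y)=D(y,W).$$
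Thus $x$ is between $y$ and $W$, and $y$ is not $W$-reachable by Observation 2. ∎

### 5.2 The concession rule

**Concession rule.** Keep a *draft* $x$, initially $p$. While some issue is open:

- Offer any open issue $e$ whose revision $x^e$ is feasible.
- If the committee adopts the answer $x_e$, keep the draft. Otherwise, replace it by $x^e$.

The rule is *stuck* if some issue is open but no open issue has a feasible revision. A *concession strategy* is one that follows the rule to the end under every majority will.

**Example 1** (continued). The chair may begin by offering $b$. If it passes, the draft becomes $\{a,b\}$. She may not offer $c$ next, because $\{a,b,c\}$ is infeasible. She must offer $a$.

**Lemma 2.** Suppose that the chair has followed the concession rule along $h$, and that the draft is $x$. Then $x\in F_h$, and $x$ is between $p$ and $W$ for every majority will $W$ that agrees with the votes in $h$.

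*Proof.* This is clear at the empty history. Suppose that it holds at $h$, and that $e$ is offered in accordance with the rule. If $x_e$ is adopted, then both claims persist. Suppose instead that $x_e$ is rejected, and call the new history $h'$.

Since $e$ is open at $h$, some $y\in F_h$ has $y_e\ne x_e$. By Observation 1(i), $x^e$ is between $x$ and $y$, so it agrees with the votes in $h$. It is feasible and agrees with the new vote. Thus $x^e\in F_{h'}$.

Now let $W$ be a majority will that agrees with the votes in $h'$. Observation 1(i) and the induction hypothesis give
$$D(W,x^e)\subseteq D(W,x)\subseteq D(W,p).$$
So $x^e$ is between $p$ and $W$. ∎

When voting ends, the draft is therefore the outcome, and it is $W$-efficient. Hence:

**Corollary 1.** Every concession strategy is efficient, and so regret-free.

### 5.3 Gradual problems

**Definition 2.** A problem is *gradual* iff for all distinct decisions $x,y$, there is an issue $e\in D(x,y)$ whose revision $x^e$ is feasible.

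**Theorem 1.** A problem admits a regret-free strategy for every ideal $p\in F$ iff it is gradual. More precisely:

(a) If the problem is gradual, then for every ideal, the concession rule never gets stuck, and every way of following it is regret-free.

(b) If the condition of Definition 2 fails for $x,y$, and the chair's ideal is $x$, then every strategy has an improvable outcome against some committee of three voters.

*Proof.* For (a), suppose that the rule has been followed along $h$ and that some issue is open. The draft $x$ belongs to $F_h$ by Lemma 2, and $F_h$ contains some $y\ne x$. By gradualness, $x^e$ is feasible for some $e\in D(x,y)$. This issue is open, so the rule is not stuck. Now apply Corollary 1.

For (b), consider the decisions other than $x$ that are between $x$ and $y$, and replace $y$ by one of these that is closest to $x$. The condition still fails, since $D(x,y)$ has not grown. Moreover, the only decisions between $x$ and $y$ are now $x$ and $y$.

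Fix a strategy, and run it under the majority will $y$. It must offer some issue in $D(x,y)$, since otherwise both $x$ and $y$ would survive. Let $e$ be the first such issue.

The revision $x^e$ is between $x$ and $y$ by Observation 1(i). It differs from $y$ because it is infeasible. So there is an issue $f\in D(x,y)\setminus D(x,x^e)$. By the definition of $x^e$, some opinion $v$ has $v_e\ne x_e$ and $v_f=x_f$.

Let $W$ be the majority will of three voters with opinions $x$, $y$ and $v$. It agrees with $v$ on $D(x,y)$, and with both $x$ and $y$ elsewhere. Thus $W$ is between $x$ and $y$, with $W_e\ne x_e$ and $W_f=x_f$. Any decision between $x$ and $W$ is then between $x$ and $y$ and agrees with $x$ on $f$, so it equals $x$. By Observation 2, the chair's ideal $x$ is $W$-reachable.

But the votes that precede $e$ go the same way under $W$ as under $y$. The strategy therefore offers $e$ under $W$, and $x_e$ is rejected. Its outcome is not $x$, so is not $W$-unimprovable. ∎

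A set $F$ is *well-graded* iff for all distinct $x,y\in F$, reversing some single issue of $D(x,y)$ turns $x$ into a member of $F$. That member is an opinion, so it is the revision of $x$ at that issue. Conversely, if $V=\{0,1\}^E$, then every revision reverses a single issue. This proves:

**Corollary 2.** If $F$ is well-graded, then regret-free strategies exist for every ideal, whatever $V$ may be. If $V=\{0,1\}^E$, then they exist for every ideal only if $F$ is well-graded.

Rankings are well-graded: swap a pair that is adjacent in $x$ and reversed in $y$. This yields the existence theorem of CS. Insertion sort is the concession strategy that takes the alternatives from worst to best, letting each sink through the draft until it wins a vote or reaches the bottom.

The partial orders, the interval orders and the semiorders on a finite set also form well-graded families, with one issue per ordered pair (Doignon and Falmagne, 1997). So Corollary 2 covers committees that produce any of these.

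**Budgeting** (continued). If $x$ funds a project that $y$ does not, drop it. Otherwise, add to $x$ a project that only $y$ funds. Either step respects the budget. A chair with an affordable ideal thus has a regret-free strategy, whatever the costs.

**Party lists** (continued). Seniority rules of the form '$a$ must precede $b$' preserve well-gradedness, because a pair on which two feasible lists disagree is unconstrained.

Quotas are different. Let there be two men $m,m'$ and two women $w,w'$, and require a woman in the top two places. Let voters hold any ranking. The lists $x=(m,w,m',w')$ and $y=(m',w',m,w)$ are feasible. The only pair in $D(x,y)$ that is adjacent in $x$ is $\{w,m'\}$, and swapping it violates the quota. A chair with ideal $x$ therefore has no regret-free strategy.

**Appointments** (continued). Let $V=F$ and $k=1$. The feasible set is not well-graded, since any two decisions differ on two issues. But appointing one candidate entails rejecting all the others, so the problem is gradual. The case $k=n-1$ is symmetric.

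## 6 Properties of regret-free strategies

The concession rule is the only way to avoid regret, whether or not the problem is gradual.

**Theorem 2.** In any problem and for any ideal $p\in F$, the following properties of a strategy are equivalent: (a) it is regret-free; (b) it is efficient; (c) it is a concession strategy.

*Proof.* By Corollary 1 and Lemma 1, (c) implies (b) and (b) implies (a).

Suppose that (c) fails. Take a shortest history $h$ that the strategy reaches and at which it departs from the rule. Let $x$ be the draft and $e$ the issue offered, so that $x^e\notin F$. Put $W=x^e$. This is a majority will by Observation 1(ii).

We have $x\in F_h$ by Lemma 2. Since $e$ is open, some $y\in F_h$ has $y_e\ne x_e$. As $W$ is between $x$ and $y$, it agrees with the votes in $h$. So under $W$ the strategy reaches $h$, offers $e$, and ends with an outcome $z\in F_h$ such that $z_e\ne x_e$.

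Applying Observation 1(i) and Lemma 2 to the majority will $z$ gives $D(z,W)\subseteq D(z,x)\subseteq D(z,p)$. Thus $W$ is between $p$ and $z$. Since $z$ is feasible and $W$ is not,
$$D(p,W)\subsetneq D(p,z).$$

Among the decisions between $p$ and $W$, of which $p$ is one, let $z'$ be closest to $W$. Any other decision between $z'$ and $W$ would be between $p$ and $W$ and closer still. So there is none, and $z'$ is $W$-reachable. Since $D(p,z')\subseteq D(p,W)\subsetneq D(p,z)$, (a) fails. ∎

**Appointments** (continued). Let $2\le k\le n-2$. Any two issues can then be answered in all four ways, so each revision reverses a single issue and is infeasible. The rule is stuck at the outset, and *no* ideal admits a regret-free strategy. Requiring 'at most $k$' appointments instead turns this into a budgeting problem, in which *every* ideal admits one.

In the ranking problem, the majority will $x^e$ used in the proof needs only three voters (§3.2). We thus obtain a sharper form of the characterisations of CS.

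**Corollary 3.** In the ranking problem, the following properties of a strategy are equivalent:

(a) It is regret-free.

(b) Its outcome is unimprovable against every committee of three voters.

(c) It always offers a pair that is adjacent in the draft, which is the chair's ranking with the pairs that she has lost in a vote reversed.

Since the draft changes by at most one pair per vote, every regret-free strategy holds all $\binom{|X|}{2}$ votes when the committee unanimously reverses the chair's ranking.

## 7 Incomplete preferences

Return to the ranking problem, and let the chair's preference be any strict partial order $\succ$ on $X$. The *errors* of a ranking $R$ are the pairs $(a,b)$ with $a\succ b$ and $b\mathrel{R}a$. A ranking is now $W$-unimprovable iff no $W$-reachable ranking has a proper subset of its errors. When $\succ$ is linear, this is the earlier definition.

One might hope to complete $\succ$ arbitrarily and then apply Theorem 1. This can fail, because an informed chair can sacrifice pairs that she does not care about to gain pairs that she does.

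Call $\succ$ a *disjoint union of chains* iff $X$ can be partitioned so that two distinct alternatives are comparable exactly when they share a cell.

**Theorem 3.** In the ranking problem, a chair with strict partial order $\succ$ has a regret-free strategy iff at least one of the following holds:

(a) Each alternative is incomparable with at most one other.

(b) No two alternatives are comparable.

(c) $|X|\le4$, and $\succ$ is a disjoint union of chains.

If none holds, then every strategy has an improvable outcome against some committee of three voters.

The proof is in appendix A. In case (a), the chair first lets the committee break her ties, and then follows the concession rule. Case (c) adds just four orders, with chain sizes $2+1$, $2+1+1$, $2+2$ and $3+1$.

In particular, a chair with a weak order who is not wholly indifferent can avoid regret iff she is never indifferent among three alternatives.

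## 8 Concluding remarks

Theorem 1 concerns all ideals at once. For a single ideal in a non-gradual problem, Theorem 2 gives an exact but recursive test: it must be possible to follow the concession rule without ever getting stuck.

We have not characterised existence when the chair's ideal is infeasible. It can fail even for rankings. Let $X=\mathbb Z_7$, and let the chair want each $i$ ranked above $i+1$, $i+2$ and $i+4$. Modulo 7, we have $1=4+4$, $2=1+1$ and $4=2+2$. So whichever pair she offers first, we can label it $\{a,c\}$ and find $b$ such that the ranking $abc$ agrees with her on all three pairs. Let the majority have $a$ beat $b$, $b$ beat $c$ and $c$ beat $a$, with the other alternatives below these in a fixed order. Her outcome puts $c$ above $a$, although the strictly more aligned ranking that begins $abc$ was reachable.

# Appendices

## A Proof of Theorem 3 (§7)

We write $s\mathrel{W}t$ when $s$ beats $t$ under the majority will $W$.

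### A.1 Sufficiency

**Lemma 3.** If a strict partial order $\succ^*$ satisfies (a), then there is a strategy whose outcome $R$ under any $W$ satisfies
$$s\mathrel{W}t\ \text{ and }\ t\mathrel{R}s\quad\Longrightarrow\quad t\succ^* s.\tag{$\star$}$$

*Proof.* If $a$ and $b$ are incomparable, then any other alternative is comparable with both. By transitivity, it is above both or below both. So $\succ^*$ arranges $X$ into linearly ordered tiers of size one or two.

First offer each tier of size two. These pairs are disjoint, so each is open when offered. Let $L$ be the ranking that extends $\succ^*$ and orders each tier as the committee did. Every pair voted on so far is adjacent in $L$ and was decided as in $L$. The history therefore conforms to the concession rule with ideal $L$.

Continue with that rule, which never gets stuck by Theorem 1. By Lemma 2, the outcome $R$ is between $L$ and $W$. So if $s\mathrel{W}t$ and $t\mathrel{R}s$, then $t\mathrel{L}s$. Since $L$ and $W$ agree within tiers, $s$ and $t$ lie in different tiers, and thus $t\succ^*s$. ∎

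In case (b), every strategy is regret-free. In case (a), let $\succ^*$ equal $\succ$. For the four remaining orders, extend $\succ$ to $\succ^*$ as follows.

| Chain sizes | $X$ | $\succ$ | Tiers of $\succ^*$, best first |
|---|---|---|---|
| $2+1$ | $a,b,c$ | $a\succ c$ | $\{a\},\{b\},\{c\}$ |
| $2+1+1$ | $a,b,c,d$ | $a\succ c$ | $\{a\},\{b,d\},\{c\}$ |
| $2+2$ | $a,b,c,d$ | $a\succ b,\ c\succ d$ | $\{a,c\},\{b,d\}$ |
| $3+1$ | $a,b,c,d$ | $a\succ b\succ c$ | $\{a\},\{b,d\},\{c\}$ |

Use the strategy of Lemma 3, and let $R$ be its outcome under $W$. Suppose toward a contradiction that some $W$-reachable $R'$ has a proper subset of the errors of $R$. Choose $u\succ v$ with $u\mathrel{R'}v$ and $v\mathrel{R}u$.

Since $R$ is transitive, the stretch of $R'$ from $u$ down to $v$ contains an $s$ immediately above a $t$ such that $t\mathrel{R}s$. Reachability of $R'$ gives $s\mathrel{W}t$, so $t\succ^*s$ by $(\star)$. We cannot have $t\succ s$, as $(t,s)$ would be an error of $R'$ but not of $R$. In sum,
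$$t\succ^*s,\qquad t\not\succ s,\qquad t\ne u,\qquad s\ne v.\tag{$\dagger$}$$
In case (a), this is already a contradiction.

*Sizes $2+1$ and $2+1+1$.* Here $(u,v)=(a,c)$, while $t\succ^*s$ requires $t=a$ or $s=c$. This contradicts $(\dagger)$.

*Sizes $2+2$.* Here $(u,v)$ is $(a,b)$ or $(c,d)$, and $(t,s)$ is $(a,d)$ or $(c,b)$. Each of the four combinations has $t=u$ or $s=v$, contradicting $(\dagger)$.

*Sizes $3+1$.* Here $(t,s)$ is $(a,d)$ or $(d,c)$. In the first case, $u\ne a$ forces $(u,v)=(b,c)$, so $R'=bdac$. In the second, $v\ne c$ forces $(u,v)=(a,b)$, so $R'=acdb$.

Either way, one of $(a,b)$ and $(b,c)$ is $(u,v)$, and the other is an error of $R'$. Both are therefore errors of $R$, so $c\mathrel{R}b\mathrel{R}a$. But $a$ is immediately above $c$ in $R'$, so $a\mathrel{W}c$. Now $(\star)$ gives $c\succ^*a$, which is false. ∎

### A.2 Necessity

Call a ranking $y_1\cdots y_k$ of a set $Y\subseteq X$ *linked* iff it extends $\succ$ on $Y$ and, for each $i<k$, some member of $\{y_1,\dots,y_i\}$ is $\succ$-better than some member of $\{y_{i+1},\dots,y_k\}$.

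**Lemma 4.** Suppose that some strategy has an unimprovable outcome against every committee of three voters. Then every $Y\subseteq X$ with $|Y|\ge2$ contains a pair that is adjacent in all linked rankings of $Y$.

*Proof.* Fix a ranking $T$ of $X\setminus Y$. For a linked ranking $y=y_1\cdots y_k$, define $W^y$ as follows:

- $y_i$ beats $y_{i+1}$ for each $i<k$;
- $y_j$ beats $y_i$ whenever $j\ge i+2$;
- all of $Y$ beats all of $X\setminus Y$, and the latter is ordered by $T$.

This is the majority will of three voters, each of whom puts $T$ at the bottom. The first ranks $Y$ as $y$. The other two start from the reverse of $y$. One of them swaps the pairs $\{y_i,y_{i+1}\}$ with $i$ odd, and the other those with $i$ even.

The ranking $yT$ is $W^y$-reachable and has no errors within $Y$. Let $R$ be any other $W^y$-reachable ranking. It must also list $Y$ first and then $T$. Say that it begins $y_iy_{i+1}\cdots y_j$, with $j$ as large as possible.

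This run is not all of $Y$. The next alternative is thus an unlisted member of $Y$ that is beaten by $y_j$ and is not $y_{j+1}$. It therefore lies in $A=\{y_1,\dots,y_{i-1}\}$. The only member of $Y\setminus A$ beaten by a member of $A$ is $y_i$, which has already been listed. Hence $R$ places all of $Y\setminus A$ above all of $A$.

Since $y$ is linked, $R$ has an error within $Y$. It agrees with $yT$ on every pair not contained in $Y$, so it is improvable. The strategy's outcome under $W^y$ must therefore be $yT$.

The strategy offers some pair within $Y$ under $W^y$, since adjacent alternatives can be ranked only by a vote. The first such pair does not depend on $y$, because all the wills $W^y$ agree on pairs not contained in $Y$. On this pair, the outcome $yT$ agrees with $W^y$. So the pair is adjacent in $y$. ∎

Suppose that (a), (b) and (c) all fail. By Lemma 4, it suffices to find three linked rankings of some set $Y$ that have no adjacent pair in common.

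*Case 1: $\succ$ is a disjoint union of chains.* Then $|X|\ge5$, there are at least two chains, and a longest chain has distinct top and bottom elements $t\succ\ell$.

At least three alternatives remain after removing $t$ and $\ell$. They cannot all lie in the chain of $t$, as there is a second chain. Nor can they all lie in one other chain, as it would be longer than that of $t$. So they form at least two chains.

Take $z$ in a shortest of these. It is incomparable with two other remaining alternatives $u,v$, labelled so that $v\not\succ u$. The rankings
$$t\,z\,u\,v\,\ell,\qquad t\,u\,z\,v\,\ell,\qquad t\,u\,v\,z\,\ell$$
extend $\succ$, and are linked since $t\succ\ell$. The first two share only the adjacent pairs $\{z,u\}$ and $\{v,\ell\}$, and neither is adjacent in the third.

*Case 2: $\succ$ is not a disjoint union of chains.* We first find distinct $m,a,b,d$ such that $m$ is comparable with $a$ and $b$, while $a$ is incomparable with $b$ and $d$.

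By hypothesis, some $m$ is comparable with two mutually incomparable alternatives $a,b$. If some $d\notin\{a,b\}$ is incomparable with one of them, then we are done, after exchanging $a$ and $b$ if necessary. Otherwise, everything outside $\{a,b\}$ is comparable with both. Since (a) fails, some $z$ is incomparable with two alternatives $u,v$, and none of these three can lie in $\{a,b\}$. Then $(a,z,u,v)$ can serve as $(m,a,b,d)$.

Let $Y=\{m,a,b,d\}$. By transitivity, $m$ is above both of $a,b$ or below both. We treat the former; in the latter case, reverse $\succ$ and all the rankings below. Note that $d\not\succ m$, since $d\not\succ a$.

Suppose that $d$ is comparable with $m$ or $b$. Then the comparability graph on $Y$ is connected, so every ranking of $Y$ that extends $\succ$ is linked. Label $\{b,d\}=\{u,v\}$ so that $v\not\succ u$, and take
$$m\,a\,u\,v,\qquad m\,u\,a\,v,\qquad m\,u\,v\,a.$$
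The first two share only the adjacent pair $\{a,u\}$, which is not adjacent in the third.

Suppose instead that $d$ is comparable with neither. Take
$$m\,d\,a\,b,\qquad m\,a\,d\,b,\qquad m\,d\,b\,a.$$
These extend $\succ$, and are linked because $m$ is better than the last entry of each. The first two share only the adjacent pair $\{a,d\}$, which is not adjacent in the third. ∎

## B Sophisticated voting (§4.2)

Consider the ranking problem with three voters. Each has an ideal ranking, and a strict preference over rankings that favours those more aligned with her ideal. The voters know one another's preferences, but the chair does not.

The chair commits to a strategy, and voting is *sophisticated* (Farquharson, 1969). That is, working backward, the outcome at each history is whichever of the two continuation outcomes a majority prefers.

**Proposition 1.** Let $X=\{1,\dots,n\}$ with $n\ge3$, and let the chair's ideal be $12\cdots n$. For every strategy, there are voter preferences under which another strategy has a strictly more aligned sophisticated outcome.

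*Proof.* Call a ranking *standard* iff it ends with $4\cdots n$, and denote it by its first three entries. Give the voters the standard ideals $123,231,312$, or else $132,321,213$. Writing $\to$ for the majority relation of these ideals, we have $1\to2\to3\to1$ in the first profile and $1\to3\to2\to1$ in the second.

Let each voter prefer standard rankings to all others. She compares two standard rankings at the first place where they differ, according to her ideal. She orders non-standard rankings by the number of pairs on which they differ from her ideal, fewest first, breaking ties arbitrarily. These preferences favour more aligned rankings, since both criteria do and any ranking between two standard ones is standard.

The sophisticated outcome at $h$ is standard whenever $F_h$ contains a standard ranking. Votes on pairs not contained in $\{1,2,3\}$ therefore go the standard way. The first pair offered within $\{1,2,3\}$ is thus the same in both profiles. Label it $\{u,v\}$, where $u\to v\to w\to u$.

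By backward induction, a member of $F_h$ that a majority prefers to each other member is the outcome at $h$. If $u$ is ranked above $v$, then the remaining standard rankings are $uvw$, $uwv$ and $wuv$, and $wuv$ beats the other two. If $v$ is ranked above $u$, then they are $vuw$, $vwu$ and $wvu$, and $vwu$ beats the other two. Finally, $vwu$ beats $wuv$. So the outcome is $vwu$.

If the pair is not $\{1,3\}$, then the strategy misses $123$ in the first profile, whereas offering $\{1,3\}$ first attains it. If the pair is $\{1,3\}$, then the outcome in the second profile is $321$, whereas offering $\{1,2\}$ first attains $132$. ∎
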